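# The Implicit Regularization of Matrix Conditioners: Shampoo Maximizes the Spectral Margin up to a Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The classifier selected by an adaptive optimizer depends on its conditioner. This dependence has been studied extensively for diagonal conditioners such as those of AdaGrad and Adam. We study matrix conditioners with memory, beginning with Shampoo. On every linearly separable dataset, undamped Shampoo with moving averages and momentum attains at least a fraction

$$\sqrt{\pi}\,e^{-2\mathsf K/\pi}=0.9893\ldots$$

of the maximum spectral-norm margin, where $\mathsf K$ is Catalan's constant. On smooth homogeneous networks that keep a positive margin, it has a limit direction satisfying the KKT conditions up to the same factor. The constant is optimal over homogeneous models, and it cannot be replaced by $1$ even for linear ones. Among conditioners that combine Shampoo's two factors through a symmetric mean, only the logarithmic mean always gives exact KKT points. One-sided Shampoo and SOAP do not maximize the margin of any fixed norm. Our main tool is a sharp, dimension-free bound on the average update, valid for arbitrary gradient sequences.

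## 1. Introduction

An overparameterized network can fit its training set in many ways, and the optimizer decides which fit is returned. On homogeneous networks, gradient descent approaches KKT points of the Euclidean max-margin problem (Lyu & Li, 2020). Wang, Meng, Chen and Liu (2021) asked how an adaptive conditioner changes this choice. They showed that AdaGrad's running sum leaves a metric that depends on the trajectory. With a moving average, the stability constant $\varepsilon$ eventually dominates and restores the Euclidean margin. They left the case $\varepsilon=0$ open. Later work showed that Adam then favors the $\ell_\infty$ margin (Zhang et al., 2024; Gronich & Vardi, 2026a).

All these conditioners are diagonal. Shampoo (Gupta et al., 2018; Shi et al., 2023) instead updates a weight matrix along $L^{-1/4}MR^{-1/4}$, where $M$, $L$ and $R$ are moving averages of the gradient $G$, of $GG^\top$ and of $G^\top G$. With all averaging removed, this is steepest descent in the spectral norm (Bernstein & Newhouse, 2024). It is therefore natural to guess that Shampoo maximizes the spectral margin.

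The averaging makes this guess hard to assess. Without momentum, a single update can have norm close to $(1-\beta)^{-1/2}$, where $\beta$ is the averaging parameter. Small steps do not remove the difficulty, because the gradient may approach a matrix of low rank. Moreover, conditioners at different times do not commute.

**Our main result** is that the guess is false, but only by about one percent.

**Theorem 1 (Informal).** *Consider full-batch training with decaying steps and $\varepsilon=0$, and put*
$$\kappa_S=e^{2\mathsf K/\pi}/\sqrt\pi=1.0108\ldots$$

1. *Shampoo attains at least $1/\kappa_S$ of the maximum spectral margin on linearly separable data. On smooth homogeneous networks that keep a positive margin, some limit direction is a KKT point up to the factor $\kappa_S$.*
2. *No smaller factor works for all homogeneous models, and the factor $1$ fails for some linear model.*
3. *Replacing the geometric mean implicit in Shampoo by the logarithmic mean gives exact KKT points. No other symmetric mean does.*
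4. *One-sided Shampoo and SOAP maximize the margin of no fixed norm.*

The **technical contributions** are as follows. (1) We bound the time average of Shampoo's updates by combining complex interpolation with a telescoping matrix logarithm. The two steps use different probability densities, and $\log\kappa_S^2$ is their relative entropy. (2) We turn this bound into margin guarantees using a surrogate margin normalized by elapsed time. (3) We approach the constant with rotating, nearly Toeplitz gradients. (4) We realize such gradient sequences as full-batch training trajectories.

## 2. Related Work

**Implicit regularization of first-order methods.** Margin maximization by gradient descent was proved by Soudry et al. (2018) for linear models and by Lyu & Li (2020) for homogeneous networks. Gunasekar et al. (2018) and Tsilivis et al. (2025) treated steepest descent in general norms. We use the smoothed margin and the alignment argument developed in this literature.

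**Diagonal conditioners.** After Wang et al. (2021), Zhang et al. (2024) proved the $\ell_\infty$ bias of undamped Adam for linear models. Gronich & Vardi (2026a,b) studied homogeneous networks and the role of the step-size schedule. Fan & Szepesvári (2026) studied the passage between the undamped and damped regimes. Xie & Li (2024) bounded Adam's average update by telescoping the logarithm of its second moment. Our Lemma 2 is a matrix version of their argument.

**Matrix updates.** The closest results show that spectral descent and Muon favor the spectral margin, for linear models (Fan et al., 2025) and for smooth homogeneous networks (Gronich & Vardi, 2026a). Each update of those methods has norm at most one. We know of no earlier spectral-margin theorem for Shampoo with accumulated conditioners. We also examine one-sided Shampoo (Xie et al., 2025; An et al., 2025) and SOAP (Vyas et al., 2025).

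Our **analytic tools** are classical. They are Hirschman's (1952) three-lines inequality, Szegő's outer-function construction, and Fourier representations of matrix means (Hiai & Kosaki, 1999). Sutter et al. (2017) used Hirschman's inequality and formula (3) below to prove trace inequalities.

## 3. Preliminaries

The parameter $\theta=(W_1,\dots,W_m)$ is a tuple of matrices. We write $\|\theta\|=\max_l\|W_l\|_{\rm op}$. Its dual norm $\|\cdot\|_*$ is the sum of the nuclear norms.

The training set gives finitely many signed outputs $q_i(\theta)$. In binary classification these are the values $y_n\Phi(\theta,x_n)$. In multiclass classification they are the differences between a correct and an incorrect logit. We use either loss

$$\mathcal L=\sum_i e^{-q_i}\qquad\text{or}\qquad \mathcal L=\sum_n\log\Big(1+\sum_{i\in I_n}e^{-q_i}\Big),$$

where $I_n$ indexes the outputs of example $n$. The smoothed margin is $F=-\log\mathcal L$ in the first case and $F=-\log(e^{\mathcal L}-1)$ in the second.

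### 3.1. Update Rules for Matrix Conditioners

Fix $0\le\beta_1\le\beta<1$ with $\beta>0$, and $\varepsilon\ge0$. For each weight matrix, with gradient $G_t$, set

$$
\begin{aligned}
M_t&=\beta_1M_{t-1}+(1-\beta_1)G_t,\\
L_t&=\beta L_{t-1}+(1-\beta)(G_tG_t^\top+\varepsilon I),\\
R_t&=\beta R_{t-1}+(1-\beta)(G_t^\top G_t+\varepsilon I).
\end{aligned}
$$

Here $M_{-1}=0$, and $L_{-1},R_{-1}$ are arbitrary positive definite matrices.

A *mean* is a positive, continuous, symmetric function $\mathfrak m$ on $(0,\infty)^2$ that is homogeneous of degree one and has $\mathfrak m(1,1)=1$. In orthonormal eigenbases of $L_t$ and $R_t$, with eigenvalues $\lambda_i$ and $\mu_j$, define

$$(U_t)_{ij}=\frac{(M_t)_{ij}}{\mathfrak m(\sqrt{\lambda_i},\sqrt{\mu_j})},\qquad W_{t+1}=W_t-\eta_tU_t.\tag{1}$$

The geometric mean gives **Shampoo**, $U_t=L_t^{-1/4}M_tR_t^{-1/4}$. We call the algorithm with $\mathfrak m(a,b)=(a-b)/(\log a-\log b)$ **logarithmic Shampoo**. For $1\times1$ blocks, every mean gives Adam without bias correction.

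**Assumption 1.** Training uses full gradients and $\varepsilon=0$, and the following hold.

I. (Regularity and homogeneity.) Each $q_i$ is positively homogeneous of the same degree $D\ge1$ and has a locally Lipschitz gradient away from the origin. If $\nabla q_i(0)$ does not exist, we set it to zero.

II. (Step sizes.) $\eta_t=\eta(t+t_0)^{-\alpha}$, where $\eta,t_0>0$ and $1-1/D<\alpha<1$.

III. (Separability.) Either the $q_i$ are linear and are all positive at some point, or there is $c>0$ such that $\min_iq_i(\theta_t)\ge c(1+\|\theta_t\|)^D$ for all large $t$.

For linear models, nothing is assumed about the trajectory. Convergence in direction is never assumed.

### 3.2. KKT Points

Put $q_{\min}=\min_iq_i$, $\gamma(\theta)=q_{\min}(\theta)/\|\theta\|^D$ and $\gamma^*=\max_\theta\gamma(\theta)$. Maximizing $\gamma$ is equivalent to

$$\min\tfrac12\|\theta\|^2\quad\text{subject to }q_i(\theta)\ge1\text{ for all }i.\tag{P}$$

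**Definition 1.** A point $\theta$ with $q_{\min}(\theta)>0$ is a *$\kappa$-KKT direction* if some convex combination $\Lambda$ of the gradients $\{\nabla q_i(\theta):q_i(\theta)=q_{\min}(\theta)\}$ satisfies
$$\langle\Lambda,\theta\rangle\ge\kappa^{-1}\|\Lambda\|_*\|\theta\|.$$

Euler's identity gives $\Lambda\ne0$. For $\kappa=1$, the condition says that $\Lambda/\|\Lambda\|_*$ is a subgradient of the norm at $\theta$. Thus a $1$-KKT direction is exactly a positive multiple of a KKT point of (P).

**Notations.** We write
$$F_t=F(\theta_t),\quad T_t=\sum_{s<t}\eta_s,\quad r_t=(1+\|\theta_t\|)^{D-1},\quad\delta_t=\eta_t(1+T_t)^{D-1}.$$
Thus $\delta_t\asymp t^{D(1-\alpha)-1}\to0$. A *limit direction* is a limit point of $\theta_t/\|\theta_t\|$. Constants $c,C$ and those in $O(\cdot)$ do not depend on time.

## 4. Main Results

Section 4.1 isolates two properties of a trajectory that imply a margin guarantee. Section 4.2 establishes them for both versions of Shampoo. Section 4.3 gives the lower bounds.

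### 4.1. Approximate Spectral Descent: Definition and Results

**Definition 2.** A trajectory with $\|\theta_{t+1}-\theta_t\|=O(\eta_t)$ is a *$\kappa$-spectral descent* if, for all large $t$,

$$\text{(a)}\quad\|\theta_t\|\le\kappa T_t+C,\qquad\qquad\text{(b)}\quad F_{t+1}-F_t\ge\eta_t\big(\|\nabla F_t\|_*-C\delta_tr_t\big).$$

**Theorem 2.** *Under Assumption 1, every $\kappa$-spectral descent satisfies the following.*

1. *$\log(1/\mathcal L(\theta_t))\asymp T_t^D$ and $\|\theta_t\|\asymp T_t$.*
2. *Some limit direction is a $\kappa$-KKT direction. If $\kappa=1$, every limit direction is.*
3. *If the $q_i$ are linear, then*
$$\gamma(\theta_t)\ge\frac{\gamma^*}{\kappa}-O\!\left(\frac{1+\sum_{s<t}\eta_s^2}{T_t}\right).$$

### 4.2. Results for Two-Sided Conditioners

Property (a) is the main difficulty. It follows from an inequality that makes no assumption about where the gradients come from.

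**Theorem 3 (Average update).** *Let $G_0,\dots,G_n$ be arbitrary matrices of the same size, let $\varepsilon\ge0$, and let $a_0,\dots,a_n\ge0$, with $a_{-1}=0$. Let $\lambda^+$ be the largest eigenvalue among $L_s,R_s$ for $-1\le s\le n$. Let $\lambda_t^-$ be the smallest eigenvalue among them for $-1\le s<t$. Then*

$$\Big\|\sum_{t=0}^na_tU_t\Big\|\le\kappa\left(\sum_{t=0}^na_t+\frac{c_\beta}2\sum_{t=0}^n(a_t-a_{t-1})_+\log\frac{\lambda^+}{\lambda_t^-}\right),\tag{2}$$

*where $c_\beta=\frac{\beta-\beta_1}{(1-\beta)(1-\beta_1)}$. Here $\kappa=\kappa_S$ for Shampoo. For logarithmic Shampoo, and for Shampoo with $\beta_1=\beta$, we may take $\kappa=1$.*

**Theorem 4 (Implicit regularization).** *Under Assumption 1, Shampoo is a $\kappa_S$-spectral descent. Logarithmic Shampoo, and Shampoo with $\beta_1=\beta$, are $1$-spectral descents. Hence Theorem 2 applies to them. In particular, on every linearly separable binary or multiclass dataset, from every initialization, Shampoo satisfies*
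$$\liminf_{t\to\infty}\gamma(\theta_t)\ge\sqrt\pi\,e^{-2\mathsf K/\pi}\,\gamma^*.$$

Theorem 3 also covers weight decay, for any architecture and any choice of minibatches.

**Corollary 1.** *Suppose $\|G_t\|\le g$, $L_{-1}=\varepsilon I$ and $R_{-1}=\varepsilon I$, with $\varepsilon>0$. If $W_{t+1}=(1-\eta\lambda)W_t-\eta U_t$ and $0<\eta\lambda<1$, then, with $\kappa$ as in Theorem 3,*
$$\|W_t\|\le(1-\eta\lambda)^t\|W_0\|+\kappa\Big(\frac1\lambda+\frac{c_\beta\eta}{2}\log(1+g^2/\varepsilon)\Big).$$

### 4.3. Sharpness and Other Conditioners

In this subsection $\beta_1=\varepsilon=0$, the loss is exponential, and the steps satisfy Assumption 1.II with $D=1$.

**Theorem 5.**

1. *(The constant is optimal.) Let $1\le\kappa'<\kappa_S$. For all $\beta$ sufficiently close to $1$, inequality (2) fails for Shampoo with $\kappa=\kappa'$. There is also a model and an initialization satisfying Assumption 1 for which Shampoo converges to a direction that is not $\kappa'$-KKT and has margin below $\gamma^*/\kappa'$.*
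2. *(The logarithmic mean is unique.) Fix any $\beta\in(0,1)$ and any mean other than the logarithmic one. There is a model and an initialization satisfying Assumption 1 for which (1) converges to a direction that is not $1$-KKT.*
3. *(Linear models.) Fix any $\beta\in(0,1)$. There are four separable linear constraints on a $5\times5$ matrix such that, for large $t_0$ and a suitable initialization, Shampoo has $\limsup_t\gamma(\theta_t)<\gamma^*$.*

For a row vector of weights with gradient $g_t$, write $R_t=\beta R_{t-1}+(1-\beta)g_tg_t^\top$, viewing $g_t$ as a column. **One-sided Shampoo** uses the update $R_t^{-1/2}g_t$, which is also full-matrix RMSProp. **SOAP** runs RMSProp in the eigenbasis of $R_t$. We refresh this basis at every step. If $Q_t$ lists the eigenvectors by decreasing eigenvalue, the update is
$$Q_t\big(Q_t^\top g_t/\sqrt{v_t}\big),\qquad v_t=\beta v_{t-1}+(1-\beta)(Q_t^\top g_t)^2,\qquad v_{-1}>0,$$
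with entrywise squares, roots and division.

**Theorem 6.** *Train $w\in\mathbb R^2$ on the two positive examples $(1,0)$ and $(2,\rho)$, where $\rho>0$ is small. From every initialization, all limit points of $w_t/T_t$ lie within $O_\beta(\rho)$ of $(1,-\sqrt\beta)$ for one-sided Shampoo, and within $O_\beta(\rho)$ of $(1,-1)$ for SOAP. For neither algorithm is there a norm whose margin it maximizes on every separable dataset in $\mathbb R^2$.*

### 4.4. Discussions

First, a moving average does not by itself ensure margin maximization. In Theorem 6 the optimal direction is $(1,0)$, yet an example that is not a support vector turns the classifier by about $45^\circ$ when $\beta$ is near one. This loses about $29\%$ of the margin. On linear data, two-sided Shampoo never loses more than $1.1\%$. Even that loss can be removed by taking $\beta_1=\beta$, or by using the logarithmic mean, which needs the same two eigendecompositions.

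Second, the results have limits. The margin theorems concern full batches and smooth models, without damping, grafting or delayed conditioner updates. For nonlinear networks and $\beta_1<\beta$, they describe one limit direction of Shampoo, and hence the limit whenever it exists. The examples in Theorem 5 are purpose-built, and the linear one uses general linear functionals of the matrix. For linear models we locate the worst-case margin ratio in $[1/\kappa_S,1)$ but do not determine it.

## 5. Proof Sketch of Theorems 3 and 4

The proof has three stages. Complete proofs are in Appendix B. Let $\mathcal D_L$ denote the derivative of the matrix logarithm at $L\succ0$.

### 5.1. Bounding One Update

The scalar $x^\top L^{-1/4}MR^{-1/4}y$ is the value at $z=1/2$ of
$$f(z)=x^\top L^{-z/2}MR^{-(1-z)/2}y.$$
On each boundary line of the strip $0\le\operatorname{Re}z\le1$, one of the two matrix powers is unitary. Suitable boundary averages of $|f|^2$ are then bounded by derivatives of the logarithm.

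**Lemma 1.** *Let $U$ be computed from $M,L,R$ by (1), and let $x,y$ be unit vectors. With $\kappa=\kappa_S$ for the geometric mean and $\kappa=1$ for the logarithmic mean,*
$$(x^\top Uy)^2\le\frac{\kappa^2}2\Big(x^\top\mathcal D_L(MM^\top)x+y^\top\mathcal D_R(M^\top M)y\Big).$$
*For both means, $MM^\top\preceq B^2L$ and $M^\top M\preceq B^2R$ imply $\|U\|\le B$.*

### 5.2. Telescoping the Conditioner

The right side of Lemma 1 can be summed over time without any commutativity. Put $L_t=L_{-1}$ and $R_t=R_{-1}$ for $t<-1$, and let
$$c_k=\frac{(1-\beta_1)(\beta-\beta_1)}{1-\beta}\,\beta_1^{k-1}\ge0\qquad(k\ge1).$$

**Lemma 2.** *We have $M_tM_t^\top\preceq\frac{1-\beta_1}{1-\beta}L_t$ and*
$$\mathcal D_{L_t}(M_tM_t^\top)\preceq I+\sum_{k\ge1}c_k(\log L_t-\log L_{t-k}).$$
*The same holds for $M_t^\top M_t$ and $R_t$.*

### 5.3. Decrease of the Loss

The update need not be close to the polar factor of the gradient. Its inner product with the gradient is nevertheless nearly as large.

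**Lemma 3.** *Under Assumption 1, both versions of Shampoo have bounded updates and satisfy property (b).*

## 6. Conclusion

Shampoo's memory changes its implicit regularization by at most the factor $\kappa_S$, independently of dimension, and this factor is optimal for homogeneous models. The logarithmic mean is the only symmetric mean that always removes the discrepancy. One-sided conditioning can destroy margin maximization altogether. Natural next questions are the exact constant for linear models and the effect of minibatch noise on the margin.

## References

An, K., Liu, Y., Pan, R., et al. ASGO: Adaptive structured gradient optimization. 2025.

Bernstein, J. and Newhouse, L. Old optimizer, new norm: An anthology. 2024.

Bhatia, R. *Matrix Analysis*. Springer, 1997.

Fan, C., Schmidt, M., and Thrampoulidis, C. Implicit bias of spectral descent and Muon on multiclass separable data. 2025.

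Fan, C. and Szepesvári, C. On the two faces of Adam in separable linear classification. arXiv:2609.33904, 2026.

Gronich, E. and Vardi, G. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026a.

Gronich, E. and Vardi, G. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026b.

Gunasekar, S., Lee, J., Soudry, D., and Srebro, N. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.

Gupta, V., Koren, T., and Singer, Y. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.

Hiai, F. and Kosaki, H. Means for matrices and comparison of their norms. *Indiana Univ. Math. J.*, 1999.

Hirschman, I. I. A convexity theorem for certain groups of transformations. *J. Analyse Math.*, 1952.

Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

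Shi, H.-J. M., et al. A distributed data-parallel PyTorch implementation of the Distributed Shampoo optimizer for training neural networks at-scale. 2023.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

Sutter, D., Berta, M., and Tomamichel, M. Multivariate trace inequalities. *Comm. Math. Phys.*, 2017.

Tsilivis, N., Vardi, G., and Kempe, J. Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks. ICLR, 2025.

Vyas, N., et al. SOAP: Improving and stabilizing Shampoo using Adam. ICLR, 2025.

Wang, B., Meng, Q., Chen, W., and Liu, T.-Y. The implicit regularization for adaptive optimization algorithms on homogeneous neural networks. arXiv:2012.06244; ICML, 2021.

Xie, S. and Li, Z. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. ICML, 2024.

Xie, S., Wang, T., Reddi, S., Kumar, S., and Li, Z. Structured preconditioners in adaptive optimization: A unified analysis. ICML, 2025.

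Zhang, C., Zou, D., and Cao, Y. The implicit bias of Adam on separable data. NeurIPS, 2024.

## Appendix A. Preliminaries

### A.1. Two Densities and the Matrix Logarithm

Define the probability densities
$$p(\tau)=\operatorname{sech}(\pi\tau),\qquad\psi(\tau)=\tfrac\pi4\operatorname{sech}^2(\pi\tau/2).$$
Their Fourier transforms are
$$\int p(\tau)e^{i\omega\tau}d\tau=\operatorname{sech}(\omega/2),\qquad\int\psi(\tau)e^{i\omega\tau}d\tau=\frac{\omega}{\sinh\omega}.$$

In an eigenbasis of $L$, the map $\mathcal D_L$ multiplies entry $(j,k)$ by $(\log\lambda_j-\log\lambda_k)/(\lambda_j-\lambda_k)$. Taking $\omega=\frac12\log(\lambda_j/\lambda_k)$ gives

$$\mathcal D_L(X)=\int\psi(\tau)\,L^{-(1+i\tau)/2}XL^{-(1-i\tau)/2}\,d\tau.\tag{3}$$

Thus $\mathcal D_L$ preserves the semidefinite order, and $\mathcal D_L(L)=I$. The square root is operator monotone and the logarithm is operator concave (Bhatia, 1997, Chapter V). Concavity gives

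$$\mathcal D_L(L-L')\preceq\log L-\log L'\qquad(L,L'\succ0).\tag{4}$$

Let $f$ be bounded and continuous on $0\le\operatorname{Re}z\le1$ and holomorphic inside. Hirschman's inequality states that

$$\log|f(1/2)|\le\tfrac12\int p(\tau)\big(\log|f(i\tau)|+\log|f(1+i\tau)|\big)\,d\tau.\tag{5}$$

Finally, $p/\psi=\frac2\pi(1+\operatorname{sech}\pi\tau)$. Substitute $\cos\phi=\operatorname{sech}\pi\tau$ and use $\int_0^{\pi/2}\log(1+\cos\phi)\,d\phi=2\mathsf K-\frac\pi2\log2$. This gives

$$\int p\log\frac p\psi=\frac{4\mathsf K}\pi-\log\pi=\log\kappa_S^2.\tag{6}$$

### A.2. Properties of the Loss

For both losses,
$$F=-\log\sum_{J\in\mathcal J}e^{-q_J},\qquad q_J=\sum_{i\in J}q_i,$$
where $\mathcal J$ is a family of nonempty index sets containing every singleton. For cross-entropy, this follows by expanding the product $e^{\mathcal L}$.

Hence $F\le q_{\min}$, and $\nabla F=\sum_J\pi_J\nabla q_J$ with probabilities $\pi_J\propto e^{-q_J}$. When $q_{\min}>0$, Euler's identity gives

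$$\langle\nabla F,\theta\rangle\ge Dq_{\min}\ge DF.\tag{7}$$

Also $\nabla\mathcal L=-\sigma\nabla F$, where $\sigma=e^{-F}$ or $\sigma=(1+e^F)^{-1}$. In both cases $\log\sigma$ is a $1$-Lipschitz function of $F$.

With $r=(1+\|\theta\|)^{D-1}$, homogeneity gives $\|\nabla F\|_*\le Cr$. On $\{\|\theta\|\ge c\}$, the local Lipschitz constant of $\nabla F$ is at most $Cr^2$. For linear models this holds everywhere.

## Appendix B. Proofs of the Positive Results

### B.1. Proof of Lemma 1

Let $f$ be as in Section 5.1. It is entire and bounded on the strip. Since $R^{i\tau/2}$ is unitary,
$$|f(1+i\tau)|^2\le x^\top L^{-(1+i\tau)/2}MM^\top L^{-(1-i\tau)/2}x,$$
and there is a symmetric bound on $|f(i\tau)|^2$. By (3),
$$
\begin{aligned}
E_1&:=\int\psi(\tau)|f(1+i\tau)|^2d\tau\le x^\top\mathcal D_L(MM^\top)x,\\
E_0&:=\int\psi(\tau)|f(i\tau)|^2d\tau\le y^\top\mathcal D_R(M^\top M)y.
\end{aligned}
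$$

For the geometric mean, $x^\top Uy=f(1/2)$, and we may assume $f\not\equiv0$. For $j\in\{0,1\}$, Jensen's inequality and (6) give
$$\int p\log|f(j+i\tau)|^2=\int p\log\frac{\psi\,|f(j+i\tau)|^2}{p}+\log\kappa_S^2\le\log(\kappa_S^2E_j).$$
By (5), $|f(1/2)|^2\le\kappa_S^2\sqrt{E_0E_1}\le\kappa_S^2(E_0+E_1)/2$.

For the logarithmic mean, the Fourier transform of $\psi$ gives
$$\frac{a^{-1}+b^{-1}}2\int\psi(\tau)(b/a)^{i\tau}d\tau=\frac{\log b-\log a}{b-a}.$$
Apply this entrywise in the eigenbases, with $a=\sqrt{\lambda_j}$ and $b=\sqrt{\mu_k}$. We obtain
$$x^\top Uy=\tfrac12\int\psi(\tau)\big(f(i\tau)+f(1+i\tau)\big)\,d\tau.$$
Cauchy–Schwarz gives $(x^\top Uy)^2\le(E_0+E_1)/2$.

Under the hypotheses of the last assertion, $|f|\le B$ on both boundary lines. Inequality (5), or the last integral formula, then gives $|x^\top Uy|\le B$. ∎

### B.2. Proofs of Lemma 2, Theorem 3 and Corollary 1

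**Lemma 2.** Put $G_s=0$ for $s<0$. For every integer $s$,
$$G_sG_s^\top\preceq(L_s-\beta L_{s-1})/(1-\beta).$$
The matrix $M_t$ is a convex combination of the $G_{t-k}$, with weights $(1-\beta_1)\beta_1^k$. By convexity of $G\mapsto GG^\top$,
$$M_tM_t^\top\preceq\frac{1-\beta_1}{1-\beta}\sum_{k\ge0}\beta_1^k(L_{t-k}-\beta L_{t-k-1})=L_t+\sum_{k\ge1}c_k(L_t-L_{t-k}).$$
The first claim follows because $1+\sum_kc_k=(1-\beta_1)/(1-\beta)$. For the second, apply $\mathcal D_{L_t}$ and use (4). Transposing gives the claims for $R_t$. ∎

Together with Lemma 1, this shows that both versions of Shampoo satisfy

$$\|U_t\|\le\sqrt{(1-\beta_1)/(1-\beta)}.\tag{8}$$

**Theorem 3.** If $\beta_1=\beta$, use (8). Otherwise fix unit vectors $x,y$, and set $a_t=0$ outside $\{0,\dots,n\}$. For $s\le n$, let $\ell_s=\log\lambda^+-x^\top(\log L_s)x\ge0$. Write
$$A=\sum_ta_t,\qquad E=\sum_t(a_t-a_{t-1})_+\log(\lambda^+/\lambda^-_t).$$
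Since $\ell_s\le\log(\lambda^+/\lambda_t^-)$ for $s<t$,
$$\sum_ta_t(\ell_{t-k}-\ell_t)=\sum_{s\le n}(a_{s+k}-a_s)\ell_s\le\sum_{s\le n}\ \sum_{t=s+1}^{s+k}(a_t-a_{t-1})_+\,\ell_s\le kE.$$
We have $\sum_kkc_k=c_\beta$, so Lemma 2 gives
$$\sum_ta_t\,x^\top\mathcal D_{L_t}(M_tM_t^\top)x\le A+c_\beta E.$$
The same bound holds for $y$ and $R_t$. Lemma 1 and Cauchy–Schwarz now give
$$\sum_ta_t\,x^\top U_ty\le\kappa\sqrt{A(A+c_\beta E)}\le\kappa(A+c_\beta E/2).$$
Take the supremum over $x$ and $y$. ∎

**Corollary 1.** Apply (2) with $a_t=\eta(1-\eta\lambda)^{n-t}$. These weights sum to at most $1/\lambda$, and their positive increments sum to $\eta$. All eigenvalues of $L_t$ and $R_t$ lie in $[\varepsilon,g^2+\varepsilon]$. ∎

### B.3. Proof of Lemma 3

By (8), the updates are bounded. Hence $\|\theta_t\|\le C(1+T_t)$, $\eta_tr_t\le C\delta_t$ and $|F_{t+1}-F_t|\le C\delta_t$.

Both $\eta_t$ and $\delta_t$ are comparable to powers of $t+1$ with exponents in $(-1,0)$. Therefore, for $0\le k\le t$,

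$$\|\theta_{t-k}-\theta_t\|\le Ck\eta_t,\qquad|F_{t-k}-F_t|\le Ck\delta_t.\tag{9}$$

In the nonlinear case, Assumption 1.III keeps $\theta_t$ away from the origin for large $t$. If $k\delta_t$ is below a small constant, Appendix A.2 gives $\|\nabla F_{t-k}-\nabla F_t\|\le Cr_tk\delta_t$. Otherwise we use $\|\nabla F_{t-k}\|\le Cr_{t-k}\le Cr_te^{Ck\delta_t}$. Combining these bounds with (9) and the Lipschitz property of $\log\sigma$ gives, in each layer,

$$\|G_{t-k}-G_t\|\le C\sigma_tr_t\,k\delta_t\,e^{Ck\delta_t}\qquad(0\le k\le t).\tag{10}$$

Put $e_t=\sigma_tr_t\delta_t$. By (9), $\sigma_t\ge e^{-o(t)}$, so $\beta^{t/2}(1+\|G_t\|)=O(e_t)$. Summing (10) against geometric weights gives $\|M_t-G_t\|=O(e_t)$.

Next, $L_t=ZZ^\top$, where $Z$ concatenates the blocks $\sqrt{(1-\beta)\beta^k}\,G_{t-k}$ for $0\le k\le t$ and the block $\beta^{(t+1)/2}L_{-1}^{1/2}$. Replace every $G_{t-k}$ by $G_t$, and the last block by zero. The resulting matrix has nuclear norm at most $\|G_t\|_*$. By (10), it differs from $Z$ by $O(e_t)$ in Frobenius norm. The same holds in nuclear norm, because the number of rows is fixed. Thus
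$$\operatorname{tr}L_t^{1/2}=\|Z\|_*\le\|G_t\|_*+O(e_t),$$
and likewise for $R_t$.

Choose $P$ with $\|P\|\le1$ and $\langle M_t,P\rangle=\|M_t\|_*$. In the eigenbases, every row and column of $P$ has length at most one. Both means are at most the arithmetic mean, so
$$
\begin{aligned}
\langle M_t,U_t\rangle&\ge\sum_{j,k}\Big(2(M_t)_{jk}P_{jk}-\frac{\sqrt{\lambda_j}+\sqrt{\mu_k}}2P_{jk}^2\Big)\\
&\ge2\|M_t\|_*-\tfrac12\big(\operatorname{tr}L_t^{1/2}+\operatorname{tr}R_t^{1/2}\big).
\end{aligned}
$$
Consequently $\langle G_t,U_t\rangle\ge\|G_t\|_*-O(e_t)$. Sum over layers and divide by $\sigma_t$. The Taylor remainder for $F_{t+1}-F_t$ is $O(\eta_t^2r_t^2)=O(\eta_t\delta_tr_t)$, which proves (b). ∎

### B.4. Proofs of Theorems 2 and 4

**Theorem 2, part 1.** This part uses only bounded updates and (b). For linear models, pairing $\nabla F$ with a unit max-margin direction gives $\|\nabla F\|_*\ge\gamma^*$. Otherwise, (7) and Assumption 1.III give $\|\nabla F_t\|_*\ge cr_t$ for large $t$.

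In both cases $F_{t+1}-F_t\ge c\eta_tr_t$ eventually, so $F_t\to\infty$. Since $F_t\le C\|\theta_t\|^D$, we have $r_t\ge cF_t^{1-1/D}$. The increments of $F_t$ tend to zero, so
$$F_{t+1}^{1/D}-F_t^{1/D}\ge c\eta_t.$$
Together with $\|\theta_t\|=O(T_t)$, this gives $F_t\asymp\|\theta_t\|^D\asymp T_t^D$. Finally, $\log(1/\mathcal L(\theta_t))=F_t+o(1)$.

**Part 3.** Summing (b) gives
$$q_{\min}(\theta_t)\ge F_t\ge\gamma^*T_t-C\Big(1+\sum_{s<t}\eta_s^2\Big).$$
Divide by the bound in (a).

**Part 2.** Define the surrogate margin and the alignment by
$$\tilde\gamma_t=\frac{F_t}{T_t^D},\qquad A_t=\frac{\langle\nabla F_t,\theta_t\rangle}{\|\nabla F_t\|_*\|\theta_t\|}\le1.$$
By part 1 and (7), both are eventually bounded above and away from zero. By (7) and (a),
$$\frac{\|\nabla F_t\|_*}{F_t}\ge\frac D{A_t\|\theta_t\|}\ge\frac{D}{\kappa A_tT_t}-\frac C{T_t^2}.$$
Since $(F_{t+1}-F_t)/F_t=O(\eta_t/T_t)$, property (b) yields

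$$\log\frac{\tilde\gamma_{t+1}}{\tilde\gamma_t}\ge D\frac{\eta_t}{T_t}\Big(\frac1{\kappa A_t}-1\Big)-C\frac{\eta_t}{T_t}\Big(\delta_t+\frac1{T_t}\Big).\tag{11}$$

As $\eta_t/T_t\asymp1/t$, the last term is summable, while $\sum_t\eta_t/T_t=\infty$. Boundedness of $\tilde\gamma_t$ therefore forces $\limsup_tA_t\ge1/\kappa$.

Take a subsequence attaining this limit superior along which the directions converge to some $\bar\theta$ and the probabilities $\pi_J$ converge. We have $q_{\min}(\bar\theta)>0$ and $\|\theta_t\|\to\infty$. The limiting probabilities are therefore supported on singletons $\{i\}$ with $q_i(\bar\theta)=q_{\min}(\bar\theta)$. The limit $\Lambda$ of $\nabla F_t/\|\theta_t\|^{D-1}$ verifies Definition 1.

If $\kappa=1$, then (11) gives $\sum_t(1-A_t)/t<\infty$. Suppose the directions converge along $t_j$, and fix $h>0$. The minimum of $1-A_t$ over $t_j\le t\le(1+h)t_j$ tends to zero. Over this interval the direction moves by $O(h)$. Letting $h\to0$ diagonally gives a subsequence with the same limit direction and with $A_t\to1$. The preceding paragraph applies to it. ∎

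**Theorem 4.** Lemma 3 gives bounded updates and (b). The proof of part 1 then gives $F_t\asymp T_t^D$. Hence the gradients, which are $O(e^{-F_t}r_t)$, are bounded, and so are $L_t$ and $R_t$. Apply (2) to each layer with $a_t=\eta_t$. These weights decrease, so only $t=0$ contributes to the second sum. This proves (a). ∎

## Appendix C. Proof of Theorem 5

### C.1. Realizing a Gradient Sequence

Let $(Y_t)_{t\in\mathbb Z}$ be symmetric matrices with $cI\preceq Y_t\preceq CI$. Their *steady updates* $U_t^\infty$ are given by (1) with
$$M_t=Y_t,\qquad L_t=R_t=(1-\beta)\sum_{k\ge0}\beta^kY_{t-k}^2.$$

**Lemma 4.** *Fix any mean, and suppose the partial sums of $U_t^\infty-\bar U$ are bounded. There is a $1$-homogeneous model $q(a,b,W)$, smooth away from the origin, and a trajectory satisfying Assumption 1 such that*
$$\theta_t/T_t\to\bar\theta=(1,0,\bar U),\qquad q(\bar\theta)=q(1,0,0)=1,\qquad\nabla q(\bar\theta)=(1,0,0).$$
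*In particular, if $\|\bar U\|>\kappa'\ge1$, then $\bar\theta$ is not $\kappa'$-KKT and $\gamma(\bar\theta)<\gamma^*/\kappa'$.*

*Proof.* Treat $a$ and $b$ as scalar blocks. Start at $(1,1,0)$ with identity conditioners, and first run (1) on the time-dependent losses
$$\exp\big(-a-e^{-\sqrt t}\langle Y_t,W\rangle\big).$$
Then $b_t=1$, and $a_t$ increases strictly.

The conditioner of $W$ is a positive combination of $I$ and the $Y_s^2$, so its condition number is bounded. It also dominates $(1-\beta)G_t^2$. The updates are therefore bounded, and $e^{-\sqrt t}\langle Y_t,W_t\rangle\to0$.

It follows that $G_t=-z_tY_t$ for positive scalars with $z_{t+1}/z_t\to1$. By geometric decay of the memory and scale invariance of (1), $U_t=-U_t^\infty+o(1)$. Similarly, $a_{t+1}-a_t\sim\eta_t$. Summation by parts gives $\theta_t/T_t\to(1,0,\bar U)$.

We now remove the dependence on time. The points $1/a_t$ decrease to zero, with gaps at least $c(t+1)^{-2}$. Using disjoint bump functions, choose $\Gamma$ equal to $e^{-\sqrt t}Y_t$ near $1/a_t$ and zero on $(-\infty,0]$. On the $t$-th bump its $j$-th derivative is $O(e^{-\sqrt t}(t+1)^{2j})$. So $\Gamma$ is smooth, and all its derivatives vanish at $0$.

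Along the trajectory, $a_t/\|\theta_t\|_F\ge c_0>0$. Choose a smooth $\chi$ that vanishes below $c_0/3$ and equals one above $2c_0/3$, and set
$$q(a,b,W)=a+\chi(a/\|\theta\|_F)\,\langle\Gamma(b/a),W\rangle.$$
Near $\theta_t$, the loss $e^{-q}$ equals the $t$-th loss above. It therefore generates the same trajectory. The remaining assertions follow from $\Gamma(0)=\Gamma'(0)=0$. ∎

### C.2. Optimality of the Constant

**Step 1: the extremal function.** The function $\varphi(\tau)=\frac12\log(1+\operatorname{sech}\pi\tau)$ is even and Schwartz. Write $\varphi(\tau)=\int e^{i\omega\tau}\tilde\varphi(\omega)\,d\omega$, and define real even measures
$$d\mu=\frac{\tilde\varphi(\omega)}{\cosh(\omega/2)}\,d\omega,\qquad\nu=\sqrt{2/\pi}\,\sum_{j\ge0}\frac{\mu^{*j}}{j!}.$$
The series converges in the norm $\int e^{|\omega|/2}d|\cdot|$, which is submultiplicative under convolution. The measure $\nu$ consists of an atom of mass $\sqrt{2/\pi}$ at zero and an integrable density.

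Let $b(\tau)=\int e^{i\omega\tau-\omega/2}d\nu$. Since $\mu$ is even, $\operatorname{Re}\int e^{i\omega\tau-\omega/2}d\mu=\varphi(\tau)$. Hence $|b|^2=\frac2\pi e^{2\varphi}=p/\psi$. Also $\mu(\mathbb R)=\int p\varphi$, by the Fourier transform of $p$. With (6), this gives
$$\int\psi|b|^2=1,\qquad\nu(\mathbb R)=\kappa_S.$$

**Step 2: discretization.** Fix $\vartheta\in(\kappa'/\kappa_S,1)$. For small $h>0$, set
$$u_k=\vartheta\,\nu\big((kh-h/2,\,kh+h/2)\big)\quad\text{for }|k|\le h^{-2},$$
and $u_k=0$ otherwise. Put $b_h(\xi)=\sum_ku_ke^{-kh/2}e^{ik\xi}$. As $h\to0$,
$$\sum_ku_k\to\vartheta\kappa_S,\qquad I_1:=\int\psi(\tau)|b_h(h\tau)|^2d\tau\to\vartheta^2,\qquad I_0:=\sum_ku_k^2e^{-kh}\to\tfrac2\pi\vartheta^2.$$
The first two limits follow by dominated convergence. Only the atom contributes to the third.

Let $\alpha_2=(I_1-I_0)\sinh(h)/h$ and $\alpha_1=1-I_0-\alpha_2$. Fix $h$ so small that $\sum_ku_k>\kappa'$, $\alpha_2>0$ and $0<\alpha_1<1$. Define the real even trigonometric polynomial
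$$d(\xi)=\sum_kd_ke^{ik\xi}=|b_h(\xi)|^2+\alpha_1+\alpha_2(1-\cos\xi).$$
Our choices give $d_0=1$ and $\int\psi(\tau)d(h\tau)\,d\tau=1$. By the Fourier transform of $\psi$, the numbers $o_k=d_k/(2\sinh kh)$ satisfy

$$\sum_{k\ge1}k\,o_k=0.\tag{12}$$

**Step 3: a rotation with a fixed vector.** Choose a Lipschitz function $\chi:\mathbb R\to[0,1]$, supported in $[0,1]$, with $(\sum_ku_k)\int\chi^2>\kappa'$. For large $n$, put $\chi_j=\chi(j/n)$ and
$$X=\operatorname{diag}(\chi_j)_{j=1}^n,\qquad L=\operatorname{diag}(e^{2hj})_{j=1}^n,\qquad x=\mathbf 1/\sqrt n.$$
Define an antisymmetric $n\times n$ matrix $\Omega$ by
$$\Omega_{j,j+k}=\chi_j\chi_{j+k}o_k\quad(k\ge2),\qquad\Omega_{j,j+1}=-\sum_{k\ge2}\ \sum_{l=j-k+1}^j\Omega_{l,l+k},$$
where entries outside the matrix are zero. By construction, $\sum_{l\le j<l'}\Omega_{ll'}=0$ for every $j$. Hence $\Omega x=0$. By (12),
$$\Omega_{j,j+1}=\chi_j\chi_{j+1}o_1+O(1/n).$$

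For a trigonometric polynomial $g$ with coefficients $g_k$, write $\mathsf T(g)=(g_{j-l})_{j,l=1}^n$. This matrix is positive semidefinite when $g\ge0$. Entry $(j,l)$ of $L^{-1/2}(\Omega L-L\Omega)L^{-1/2}$ is $2\sinh(h(l-j))\,\Omega_{jl}$. Thus $H=L+\Omega L-L\Omega$ satisfies

$$L^{-1/2}HL^{-1/2}=X\mathsf T(d)X+I-X^2+O(1/n)\succ X\mathsf T(|b_h|^2)X\tag{13}$$

for large $n$. The error is tridiagonal, so its operator norm is $O(1/n)$. It is absorbed by $\alpha_1X^2+I-X^2\succeq\alpha_1I$.

Let $U_0=X(u_{j-l})_{j,l}X$ and $G_0=L^{1/4}U_0L^{1/4}$. Both are symmetric, and $L^{-1/2}G_0=X\mathsf T(b_h)X$. We have $\mathsf T(b_h)\mathsf T(b_h)^\top\preceq\mathsf T(|b_h|^2)$, because the right side is the same Gram product with the column index running over all integers. Since $X^2\preceq I$, (13) gives $G_0^2\preceq H$.

By operator monotonicity, the positive definite matrix $G=H^{1/2}$ satisfies $G\succeq|G_0|\succeq G_0$. Also $x^\top U_0x\to(\sum_ku_k)\int\chi^2$. We may therefore fix $n$ with

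$$x^\top L^{-1/4}GL^{-1/4}x\ge x^\top U_0x>\kappa'.\tag{14}$$

**Step 4: the gradient sequence.** Let $Q=e^{(1-\beta)\Omega}$ and $Y_t=Q^tGQ^{-t}$. The steady conditioner is $Q^tL_\beta Q^{-t}$, where
$$L_\beta=(1-\beta)\sum_{k\ge0}\beta^kQ^{-k}HQ^k\ \longrightarrow\ \int_0^\infty e^{-s}e^{-s\Omega}He^{s\Omega}ds=L\qquad(\beta\to1).$$
The last equality holds because the integrand is $-\frac d{ds}\big(e^{-s}e^{-s\Omega}Le^{s\Omega}\big)$.

The steady updates $U_t^\infty=Q^tL_\beta^{-1/4}GL_\beta^{-1/4}Q^{-t}$ are finite trigonometric sums in $t$. They have a mean $\bar U$, and the partial sums of $U_t^\infty-\bar U$ are bounded. Since $Qx=x$, (14) gives $x^\top\bar Ux>\kappa'$ for all $\beta$ close to one.

Taking unit weights and a long horizon shows that (2) fails with $\kappa'$, because its second sum stays bounded. Lemma 4 gives the required model. ∎

### C.3. Uniqueness of the Logarithmic Mean

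For $S\succ0$ with eigenvalues $s_j$, let $\mathcal K_S$ divide entry $(j,k)$ in its eigenbasis by $\mathfrak m(s_j,s_k)$. This map is continuous in $S$, and $\mathcal K_S(S)=I$.

Let $S(\tau)$ be a smooth loop of positive definite matrices with period one. For large $N$, put $L_t=S(t/N)^2$ and
$$Y_t=\Big(\frac{L_t-\beta L_{t-1}}{1-\beta}\Big)^{1/2}=S(t/N)+\frac\beta{(1-\beta)N}S'(t/N)+O(N^{-2}).$$
Then $L_t$ is the steady conditioner of $Y_t$, so
$$\sum_{t=1}^NU_t^\infty=NI+\frac\beta{1-\beta}\oint\mathcal K_S(dS)+o(1).$$

Take the following loop of matrices $I+(z-1)vv^\top$ in dimension two, parametrized smoothly by pausing at its corners. Move $z$ from $1$ to $s$ with $v=e_1$. Rotate $v$ to $e_2$. Then return $z$ to $1$. The three parts contribute
$$(\log s)\,e_1e_1^\top,\qquad\frac{s-1}{\mathfrak m(s,1)}\big(e_2e_2^\top-e_1e_1^\top\big),\qquad-(\log s)\,e_2e_2^\top.$$
Their sum is
$$\Big(\frac{s-1}{\mathfrak m(s,1)}-\log s\Big)\big(e_2e_2^\top-e_1e_1^\top\big).$$
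Unless $\mathfrak m$ is logarithmic, this has a positive eigenvalue for some $s$. Then $\|\bar U\|>1$ for large $N$, and Lemma 4 applies. ∎

### C.4. A Linear Counterexample

**Step 1: a sequence of period two.** Let $e=\frac{1-\beta}{2(1+\beta)}\in(0,\frac12)$. For small $h>0$, set
$$L_\pm=\begin{pmatrix}1&\pm eh\\\pm eh&(1\pm e)h^2\end{pmatrix},\qquad Y_\pm=\begin{pmatrix}1&\pm h/2\\\pm h/2&(1\pm\frac12)h^2\end{pmatrix}^{1/2}.$$
These matrices are positive definite, and $L_\pm=\beta L_\mp+(1-\beta)Y_\pm^2$.

The eigenvalues of $L_\pm$ are $1+O(h^2)$ and $(1\pm e-e^2)h^2+O(h^4)$. Its eigenbasis is rotated by the angle $\pm eh+O(h^3)$. In that basis, the entries $(1,1)$, $(1,2)$ and $(2,2)$ of $Y_\pm$ are
$$1+O(h^2),\qquad\pm(\tfrac12-e)h+O(h^2),\qquad O(h).$$
Hence, in the original basis, $U_\pm=L_\pm^{-1/4}Y_\pm L_\pm^{-1/4}$ satisfies
$$(U_\pm)_{11}=1+O(h^{3/2}),\qquad(U_\pm)_{21}=\pm\frac{(\frac12-e)\sqrt h}{(1\pm e-e^2)^{1/4}}+O(h).$$
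The first column of $\bar U=(U_++U_-)/2$ has squared length $1+ch+O(h^{3/2})$ with $c>0$. Fix $h$ such that $\|\bar U\|>1$.

**Step 2: a stable oscillator.** Consider the scalar system
$$v'=\beta v+(1-\beta)s^2,\qquad s'=s-s/\sqrt{v'}-\zeta.$$
For $\zeta=0$ it has the two-cycle $(s,v)=(\pm\frac12,\frac14)$. In the coordinates $(\log|s|,\frac12\log v)$, the Jacobian at either point is
$$\begin{pmatrix}2\beta-1&-2\beta\\1-\beta&\beta\end{pmatrix}.$$
Its determinant is $\beta<1$, and its trace satisfies $|3\beta-1|<1+\beta$. The cycle is therefore exponentially stable, and it persists for small $\zeta\ne0$.

Fix such a $\zeta$ with $|\zeta|<1$. Write $s_1^\pm=\pm\frac12$, and let $s_2^\pm$ be the perturbed cycle. We have $s_2^++s_2^-\ne0$. Otherwise $v$ would be constant and the two terms $s/\sqrt{v'}$ would cancel, forcing $\zeta=0$. We can thus choose symmetric matrices $A_1,A_2$ with
$$s_1^\pm A_1+s_2^\pm A_2=Y_\pm.$$

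**Step 3: the dataset.** Let the parameter have diagonal blocks $w_0,w_1,w_2\in\mathbb R$ and $W\in\mathbb R^{2\times2}$. Shampoo preserves block-diagonal initial data. For small $\rho>0$, put
$$y_1=w_1+\rho\langle A_1,W\rangle,\qquad y_2=w_2-\zeta w_0+\rho\langle A_2,W\rangle.$$
Use the four linear outputs $w_0\pm y_1\pm y_2$. The point $(w_0,w_1,w_2,W)=(1,0,\zeta,0)$ shows that $\gamma^*\ge1$. The loss is $4e^{-w_0}\cosh y_1\cosh y_2$, and
$$\nabla\mathcal L/\mathcal L=\big(-1-\zeta\tanh y_2,\ \tanh y_1,\ \tanh y_2,\ \rho(A_1\tanh y_1+A_2\tanh y_2)\big).$$

Take equal left and right initial conditioners. At time $t$, set $s_j=y_j/\eta_t$. Divide the incoming conditioners of the four blocks by $\mathcal L^2$, $(\eta_t\mathcal L)^2$, $(\eta_t\mathcal L)^2$ and $(\rho\eta_t\mathcal L)^2$, and call the results $v_0,v_1,v_2,V$.

One step is a smooth map of this state and of $(\eta_t,\eta_t/\eta_{t+1})$. At the limiting value $(0,1)$ of the latter pair, it is
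$$
\begin{aligned}
v_0'&=\beta v_0+1-\beta,\qquad v_j'=\beta v_j+(1-\beta)s_j^2,\qquad V'=\beta V+(1-\beta)Y^2,\\
s_1'&=s_1-s_1/\sqrt{v_1'}-\rho\langle A_1,U\rangle,\\
s_2'&=s_2-s_2/\sqrt{v_2'}-\zeta/\sqrt{v_0'}-\rho\langle A_2,U\rangle,
\end{aligned}
$$
where $Y=s_1A_1+s_2A_2$ and $U=(V')^{-1/4}Y(V')^{-1/4}$.

At $\rho=0$ this system is triangular. By Steps 1 and 2, it has an exponentially stable two-cycle with mean update $\bar U$. By the implicit function theorem, a stable cycle persists for small $\rho>0$, with mean update $\bar U_\rho$ of norm greater than one.

The two-step map is a contraction near this cycle in a suitable norm. For large $t_0$, the actual map differs from the limiting one by a uniformly small amount that tends to zero. Every state near the cycle corresponds to a choice of initial weights and conditioners, and the resulting trajectory converges to the cycle.

Along it, $w_0/T_t\to1$, $y_j\to0$ and $W/T_t\to-\bar U_\rho$. Therefore
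$$\limsup_t\gamma(\theta_t)\le1/\|\bar U_\rho\|<1\le\gamma^*.\qquad∎$$

## Appendix D. Proof of Theorem 6

Write $w_{t+1}=w_t+\eta_tu_t$ and $-\nabla\mathcal L(w_t)=z_t(1,b_t)$. Here
$$z=e^{-w_1}(1+2E),\qquad b=\frac{\rho E}{1+2E}\in(0,\rho),\qquad E=e^{-w_1-\rho w_2}.$$
For both algorithms, $\|u_t\|\le\sqrt{2/(1-\beta)}$. The functions $\log z$ and $\log b$ are Lipschitz in $w$. As in (9), they change by at most $Ck\eta_t$ between times $t-k$ and $t$.

Let $\bar b_t$ and $d_t$ be the mean and standard deviation of $b_{t-k}$ under weights proportional to $\beta^kz_{t-k}^2$, for $0\le k\le t$. These weights converge to $(1-\beta)\beta^k$, with uniformly exponential tails for large $t$. Up to a scalar factor tending to one,

$$\frac{R_t}{z_t^2}=\begin{pmatrix}1&\bar b_t\\\bar b_t&\bar b_t^2+d_t^2\end{pmatrix}+O(e^{-ct}).\tag{15}$$

Since $\bar b_t-b_t\to0$ and $d_t\to0$, the top eigenvector aligns with the gradient. For both algorithms, the component of $u_t$ along this eigenvector, oriented as $(1,b_t)$, tends to one. Hence $u_{t,1}=1+O(\rho)+o(1)$.

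For small $\rho$, it follows that $E_t\to0$, $b_t\to0$ and $u_{t,1}\to1$. Moreover,
$$b_{t+1}/b_t=1-\eta_t\big(1+O(\rho)+o(1)\big).$$
For fixed $k$, this gives $(b_{t-k}-b_t)/(\eta_tb_t)=k\big(1+O(\rho)+o(1)\big)$. For all $k\le t$, the left side is bounded in absolute value by $Cke^{Ck\eta_t}$. Dominated convergence and the moments of the geometric distribution give
$$\frac{\bar b_t-b_t}{\eta_tb_t}=\frac\beta{1-\beta}+O(\rho)+o(1),\qquad\frac{d_t}{\eta_tb_t}=\frac{\sqrt\beta}{1-\beta}+O(\rho)+o(1).$$

Since $\eta_tb_t=e^{-o(t)}$, the remainder in (15) is negligible. The small eigenvalue of (15) is $d_t^2(1+o(1))$. Its eigenvector is within $O(d_t^2)$ of the normalization of $(-\bar b_t,1)$. The component of $-\nabla\mathcal L$ along it is therefore $-z_t(\bar b_t-b_t)(1+o(1))$.

One-sided Shampoo divides this component by $z_td_t(1+o(1))$. Thus $u_{t,2}=-\sqrt\beta+O(\rho)+o(1)$.

SOAP divides it by its own moving root mean square. Consecutive values of $z_t\eta_tb_t$ have ratio tending to one, so $u_{t,2}=-1+O(\rho)+o(1)$. Averaging the updates proves the first assertion.

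Finally, suppose one of the algorithms maximizes the margin of a norm $N$ on every separable dataset. Let $c=\sqrt\beta$ or $c=1$, as appropriate. Both algorithms are orthogonally equivariant. For any orthonormal pair $(e,e')$, apply the first assertion to the examples $e$ and $2e\pm\rho e'$, and let $\rho\to0$. Both $e-ce'$ and $e+ce'$ must then maximize $\langle e,w\rangle/N(w)$.

The dual norm of $N$ thus has two distinct subgradients at every unit vector $e$, and so is nowhere differentiable. This is impossible, since a finite convex function is differentiable almost everywhere. ∎
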